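# Gaussian Weight Priors via Dirichlet Processes: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet process (DP) on data space, pushed through a learning algorithm, has been proposed as a replacement for the Gaussian prior on weights. We ask whether the two priors can coincide. For algorithms that are linear in the data distribution, such as one gradient step on any network, the question is whether $\mathcal N(0,I_D)$ is the law of the mean of $\mathcal{DP}(\alpha,F)$ for some base measure $F$. This is known to hold for $D=1$. We prove that **it holds for every $\alpha>0$ when $D\le4$, and for no $\alpha\ge1$ when $D\ge5$**. In large dimension, the threshold for $\alpha$ is $(1+o(1))\sqrt{D/2\pi}\,2^{-D/2}$. We also locate the regimes in which approximation is possible. The least total variation distance to the Gaussian tends to one when $1/\ln D\ll\alpha\ll D$, and to zero on either side of this range. The positive result rests on a subharmonicity property of random chords between two spheres, which holds exactly up to dimension four.

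## 1 Introduction

There are two ways to put a prior on the weights $\theta\in\mathbb R^D$ of a model:

1. **In weight space:** declare $\theta$ to be Gaussian.
2. **In data space:** draw $P\sim\mathcal{DP}(\alpha,F_0)$ and set $\theta=\mathcal A(P)$, where $\mathcal A$ is the learning algorithm.

Vashishtha (2026) advocates the second as an escape from the dimension dependence of the first, and lists the choice of $F_0$ as an unresolved issue.

**Core Question: Can the Two Priors Agree?** The base measure is an infinite-dimensional parameter, so one might expect some choice of it to reproduce the Gaussian. The question needs a restriction on $\mathcal A$, since a Borel function of a DP draw can have any law. We take the linear maps $\mathcal A(P)=\int\Phi\,dP$ and allow every base measure.

> **Informal Statement of the Main Result (Theorems 2–4).** *In at most four dimensions, every Gaussian is exactly the law of a DP mean, whatever the concentration $\alpha$. In five or more dimensions this is impossible for $\alpha\ge1$, and for large $D$ it requires $\alpha$ to be exponentially small. If $\alpha\ge1$, even a rough approximation requires $\alpha$ to be at least of order $D$.*

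**Contributions.**

1. **Absorption of Weight Noise:** Gaussian noise on the weights can always be absorbed into a light-tailed spherical base measure if and only if $D\le4$ (Theorem 1).
2. **The Critical Dimension:** We settle the question for all $D$ when $\alpha\ge1$, and for all $\alpha$ when $D\le4$ (Theorem 2).
3. **A Sharp Concentration Threshold:** We find the high-dimensional threshold for $\alpha$, including its constant (Theorem 3).
4. **Approximation Regimes:** We bound the total variation distance to the Gaussian over all base measures, without symmetry or finite-variance assumptions (Theorem 4).

## 2 Formal Setting and the Fourth-Moment Obstruction

### 2.1 Linear Learning Maps

Let $\mathcal A(P)=\int\Phi\,dP$ with $\Phi:\mathcal Z\to\mathbb R^D$ measurable. One gradient step on an arbitrary network has this form, with $\Phi(z)=\theta_0-\eta\nabla_\theta\ell(\theta_0,z)$. If the Hessian of the loss is constant in $(\theta,z)$, then so do ridge-regularized risk minimization and any number of gradient steps.

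The induced prior depends only on $\alpha$ and $F=\Phi_\#F_0$. It is the law $\mathsf M_\alpha(F)$ of the *Dirichlet mean*
$$\theta=\sum_{i\ge1}w_iZ_i,$$
where the $w_i$ are stick-breaking weights and the $Z_i\sim F$ are i.i.d. The series converges absolutely if and only if $\mathbb E\ln(1+|Z|)<\infty$ (Feigin and Tweedie, 1989). We require this of all base measures.

Write $\gamma_D=\mathcal N(0,I_D)$. Call a law *spherical* if it is invariant under the orthogonal group. The letters $c,C$ denote positive universal constants.

**Definition 1 (Realizability).** The pair $(D,\alpha)$ is *realizable* if $\mathsf M_\alpha(F)=\gamma_D$ for some base measure $F$ on $\mathbb R^D$.

The map $\mathsf M_\alpha$ commutes with affine maps. Hence $\gamma_D$ may be replaced by any Gaussian of rank $D$, and realizability passes to lower dimensions. Our negative results apply to every $\Phi$. The positive ones apply when the required $F$ has the form $\Phi_\#F_0$, for example in mean estimation, where $\Phi(z)=z$.

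### 2.2 Classical Identities for Dirichlet Means

We use three standard facts, all found in Letac and Piccioni (2014). Let $\theta\sim\mathsf M_\alpha(F)$ and $Z\sim F$. Variables on a right-hand side are independent.

- **(F1)** $\theta\overset d=(1-B)Z+B\theta$, where $B\sim\mathrm{Beta}(\alpha,1)$.
- **(F2)** $\theta\overset d=\sum_{j=1}^mW_jX_j$, where $W\sim\mathrm{Dir}(\alpha/m,\dots,\alpha/m)$ and $X_j\sim\mathsf M_{\alpha/m}(F)$.
- **(F3)** $\theta$ has all moments if and only if $Z$ does. In that case $\mu_k=\mathbb E\langle v,\theta\rangle^k$ and $m_k=\mathbb E\langle v,Z\rangle^k$ determine each other through the formal Markov–Krein identity (Cifarelli and Regazzini, 1990), with $(\alpha)_k$ the rising factorial:
$$\sum_{k\ge0}\frac{(\alpha)_k}{k!}\mu_kx^k=\exp\Big(\alpha\sum_{k\ge1}\frac{m_k}{k}x^k\Big).$$

### 2.3 Radial Fluctuations in Weight Space

**Proposition 1 (Fourth-Moment Obstruction).** *If $\theta\sim\mathsf M_\alpha(F)$ has all moments, mean zero and identity covariance, then*
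$$\operatorname{Var}|\theta|^2\ge\frac{2\alpha D(D+\alpha+1)}{(\alpha+2)(\alpha+3)}.$$
*In particular, every realizable pair satisfies $\alpha(D-4)\le6$.*

The proof is in Appendix A.1.

**Theoretical Interpretation.** All coordinates share the same random weights, so the radius fluctuates more than a Gaussian radius can. The proposition singles out $D=4$ as the last possible dimension for large $\alpha$. Existence in that dimension is harder, because it requires positivity conditions on moments of every order.

## 3 Random Chords: Weight Noise in Data Space

For independent $Z,Z'$ and an independent uniform $U\in[0,1]$, call $Y=UZ+(1-U)Z'$ their *chord point*. For a linear functional $L$ on polynomials, put
$$\mathsf C[L](\psi)=\int_0^1L^xL^y\,\psi\big(ux+(1-u)y\big)\,du,$$
where the superscript names the variable on which $L$ acts. If $L$ is integration against $F$, this equals $\mathbb E\psi(Y)$ with $Z,Z'\sim F$.

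### 3.1 The Evolution of the Base Measure

**Lemma 1 (Chord Equation).** *Let $F$ have all moments, and let $L_0$ be integration against $F$. The equations*
$$\frac{d}{dt}L_t(\psi)=L_t(\Delta\psi)+\alpha\,\mathsf C[L_t](\Delta\psi),\qquad\psi\text{ a polynomial},\tag{1}$$
*have a unique solution for $t\ge0$. The laws $\mathsf M_\alpha(F')$ and $\mathsf M_\alpha(F)*\mathcal N(0,2tI_D)$ have the same moments if and only if $L_t$ is integration against $F'$.*

The issue is therefore whether (1) preserves positivity. A *radial polynomial* is a polynomial in $|x|^2$.

**Lemma 2 (Chord Positivity).** *Let $D\le4$, and let $\psi\ge0$ be a radial polynomial. If $Z,Z'$ are independent and spherical, and $\psi(Z)=\psi(Z')=0$ almost surely, then $\mathbb E\,\Delta\psi(Y)\ge0$.*

The restriction on $D$ is necessary. For $\psi=(1-|x|^2)^2$ we have $\mathbb E|Y|^2=2/3$, so $\mathbb E\,\Delta\psi(Y)=\frac43(4-D)$. The lemmas are proved in Appendices A.2 and A.3.

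### 3.2 Absorbing Gaussian Noise

**Theorem 1 (Noise Absorption).** *Fix $\alpha>0$.*

1. *Let $D\le4$, and let $F$ be spherical with a finite exponential moment. For every $\sigma>0$ there is a spherical $F'$ such that*
$$\mathsf M_\alpha(F)*\mathcal N(0,\sigma^2I_D)=\mathsf M_\alpha(F').$$
2. *Let $D\ge5$, and let $F$ be uniform on the unit sphere. For all small $\sigma>0$, no base measure $F'$ satisfies this identity.*

*Proof Sketch.* Truncated at a fixed degree, (1) is a finite-dimensional differential equation. Lemma 2 shows that its vector field never points out of the convex set of positive functionals. Appendix A.4 gives the full argument.

**Remark 1 (Failure of Convolution Closure).** Spherical symmetry cannot be dropped. In $\mathbb R^2$ take $F=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\psi=(1-x_1^2)^4(1-x_2^2)^2\ge0$. Both $\psi$ and $\Delta\psi$ vanish at the atoms. Along the segment joining them, $\Delta\psi$ has integral $-4\int_{-1}^1(1-x_1^2)^4dx_1<0$. Thus $L_t(\psi)<0$ for small $t>0$, and $\mathsf M_\alpha(F)*\mathcal N(0,2tI_2)$ is outside the range of $\mathsf M_\alpha$.

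Both factors are in that range, by Theorem 1 with $F=\delta_0$. Embedding this example shows that the range is not closed under convolution for any $D\ge2$ and $\alpha>0$.

## 4 Exact Realizability Theory

### 4.1 The Critical Dimension

**Theorem 2 (Critical Dimension Four).** *If $D\le4$, then $(D,\alpha)$ is realizable for every $\alpha>0$. If $D\ge5$, it is realizable for no $\alpha\ge1$. Whenever the base measure exists, it is unique and spherical.*

*Proof Sketch.* Existence is Theorem 1 with $F=\delta_0$. For the converse, a coordinate of a spherical law on $\mathbb R^5$ has a density that is convex in $y^2$. The density forced by (F3) violates this near the origin. See Appendix A.5.

### 4.2 The Concentration Threshold

Since $\mathsf M_\alpha(F)\to F$ as $\alpha\to0$, small concentrations leave room for higher dimensions. The next theorem measures how much.

**Theorem 3 (Sharp Threshold).** *Let*
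$$a_D=\sqrt{\frac{D}{2\pi}}\;2^{-D/2}.$$
*For every $\varepsilon\in(0,1)$ and all sufficiently large $D$, the pair $(D,\alpha)$ is realizable for every $0<\alpha\le(1-\varepsilon)a_D$, and for no $\alpha\ge(1+\varepsilon)a_D$.*

The proof is in Appendix A.6. It follows that the largest realizable dimension is $(2+o(1))\log_2(1/\alpha)$ as $\alpha\to0$.

## 5 Approximate Realizability and the Parameter Count

Define $\delta(D,\alpha)=\inf_F d_{\mathrm{TV}}\big(\mathsf M_\alpha(F),\gamma_D\big)$, where $F$ ranges over all base measures.

**Theorem 4 (Approximation Regimes).** *For all $D\ge2$ and $\alpha>0$,*
$$1-C\Big(\frac\alpha D\Big)^{1/7}-CD^{-\alpha/16}\;\le\;\delta(D,\alpha)\;\le\;\min\Big\{\sqrt{\frac{8D}{\alpha}},\;\alpha\ln D+\frac4{\sqrt D}\Big\}.$$
*Thus, as $D\to\infty$, we have $\delta\to1$ if $1/\ln D\ll\alpha\ll D$, and $\delta\to0$ if $\alpha\ll1/\ln D$ or $\alpha\gg D$.*

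The proof is in Appendix A.7.

**The Cost in Pseudo-Observations.** The concentration $\alpha$ is the number of observations that the prior is worth. If $\alpha\ge1$, imitating a Gaussian prior costs at least order $D$ of them. When $D\gg n$, such a prior overwhelms a sample of size $n$. The induced posterior is itself a Dirichlet mean with concentration $\alpha+n$. It is therefore asymptotically singular to every nondegenerate Gaussian when $1\le\alpha+n\ll D$.

**Log-Concave Priors.** Klartag and Lehec (2025) proved that $\operatorname{Var}|X|^2\le CD$ for every centered log-concave $X$ with identity covariance. Combined with Proposition 1, this shows that a full-dimensional log-concave law can equal $\mathsf M_\alpha(F)$ only if $D\le C(\alpha+1/\alpha)$. For $\alpha\ge1$ the order is sharp, since the uniform law on a simplex arises with $\alpha=D+1$.

## 6 Discussion and Related Work

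| Question | $D=1$ (earlier work) | $D=2,3,4$ | $D\ge5$ |
|---|---|---|---|
| Gaussian is a Dirichlet mean | Every $\alpha$ | Every $\alpha$ | No $\alpha\ge1$; threshold $\sim a_D$ |
| Spherical base measures absorb Gaussian noise | Yes | Yes, with light tails | No |
| Dirichlet means are closed under convolution | Yes | No | No |

**Comparison with the Scalar Inverse Problem.** Gaffi, Lijoi and Prünster (2025) study which base measure gives a scalar mean a prescribed law. For a Gaussian target the answer is the Askey–Wimp–Kerov distribution (Askey and Wimp, 1984; Kerov, 1998; Mergny and Potters, 2022). Dolera and Favaro (2026) extend the inverse problem to the joint law of a scalar mean and variance. The scalar theory prescribes every projection of our base measure. Our theorems decide whether these projections come from one positive measure.

**Comparison with High-Temperature Convolution.** For $D=1$, equation (1) is the mean-field equation of Dyson Brownian motion at high temperature. Nakano, Trinh and Trinh (2025) link it to Gaussian convolution of Dirichlet means, and Lemma 1 is the vector form of that link. Mergny (2026) proved that scalar Dirichlet means are closed under all convolutions. Remark 1 shows that this holds only on the line, and Theorem 1 identifies a part that survives up to dimension four.

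**Connection to Vector Means and Random Flights.** Kerov and Tsilevich (2004) and Letac and Piccioni (2014) treat the forward map in several dimensions. It is known from the study of random flights that a chord point of the unit sphere in $\mathbb R^4$ is uniform in the ball (see Le Caër, 2010). This gives the equal-radius case of Lemma 2 for $D=4$. We know of no earlier solution of the inverse problem for a multivariate Gaussian.

**Relation to Data-Space PAC-Bayes.** From Vashishtha (2026) we take the two priors and the learning maps, but no generalization claim. The certificate there uses a partition divergence, which bounds the full data-space divergence from below. Its data-processing argument therefore applies directly only to algorithms that see $P$ through the cell masses.

## 7 Conclusion and Future Horizons

For linear learning maps and $\alpha\ge1$, the data-space family contains the Gaussian prior exactly when there are at most four parameters. At fixed $\alpha$ it becomes singular to the Gaussian as the parameter count grows.

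**Limitations and Theoretical Boundaries.**

1. **Linearity:** The results do not cover many gradient steps on a general loss.
2. **Intermediate Parameters:** For fixed $D\ge5$ we do not determine the exact set of realizable $\alpha\in(0,1)$. Nor do we find the limit of $\delta$ when $\alpha\asymp D$ or $\alpha\asymp1/\ln D$.

**Future Horizons.** One can ask (1) whether the realizable concentrations always form an interval, and (2) whether spherical Dirichlet means in $\mathbb R^4$ are closed under convolution with each other.

## Appendix A: Complete Mathematical Proofs

### A.1 Proof of Proposition 1 (Fourth-Moment Obstruction)

For a unit vector $v$, (F3) gives $m_1=0$, $m_2=\alpha+1$ and $(\alpha)_4\mu_4=6\alpha m_4+3\alpha^2m_2^2$. The average of $\langle v,x\rangle^4$ over the unit sphere is $3|x|^4/(D(D+2))$. Hence
$$(\alpha)_4\,\mathbb E|\theta|^4=6\alpha\,\mathbb E|Z|^4+\alpha^2(\alpha+1)^2D(D+2).$$
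The variance bound follows from $\mathbb E|Z|^4\ge(\alpha+1)^2D^2$ and $\mathbb E|\theta|^2=D$. A Gaussian has $\operatorname{Var}|\theta|^2=2D$, which gives $\alpha(D-4)\le6$. ∎

### A.2 Proof of Lemma 1 (Chord Equation)

The Laplacian lowers degree, so (1) is solved uniquely by induction on the degree.

Fix a unit vector $v$. Let $\mu_k(t)$ be the moments of the convolution in direction $v$, so that $\dot\mu_k=k(k-1)\mu_{k-2}$. Define $m_k(t)$ from them by (F3), with $m_0=1$. The formal series
$$\Psi=\sum_{k\ge0}\frac{(\alpha)_k}{k!}\mu_kz^{-\alpha-k}=z^{-\alpha}\exp\Big(\alpha\sum_{k\ge1}\frac{m_k}kz^{-k}\Big)$$
satisfies $\partial_t\Psi=\partial_z^2\Psi$, by its first expression. With $G=\sum_{k\ge0}m_kz^{-k-1}$, the second expression gives $\partial_z^2\Psi=(\alpha^2G^2-\alpha G')\Psi$. Comparing coefficients,
$$\dot m_k=k(k-1)m_{k-2}+\alpha k\sum_{i+j=k-2}m_im_j.\tag{2}$$

Since $\binom li\int_0^1u^i(1-u)^{l-i}du=1/(l+1)$, the numbers $L_t(\langle v,x\rangle^k)$ also solve (2), with the same initial values. They therefore equal $m_k(t)$. Powers of linear forms span all polynomials, so (F3) proves the claim. ∎

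Now take $F=\delta_0$. Then $m_k(t)$ is proportional to $t^{k/2}$, so $\dot m_k=km_k$ at $t=1/2$. The Gaussian is determined by its moments. Thus **a base measure realizes $\gamma_D$ if and only if its moments in every unit direction satisfy**
$$m_0=1,\qquad m_1=0,\qquad m_k=(k-1)m_{k-2}+\alpha\sum_{i+j=k-2}m_im_j\quad(k\ge2).\tag{3}$$

### A.3 Proof of Lemma 2 (Chord Positivity)

If $D=1$, the average of $\psi''$ between two distinct zeros is zero, because $\psi'$ vanishes at both. At a single zero, $\psi''\ge0$. So assume $D\ge2$ and $\psi\not\equiv0$. There are finitely many possible radii, and we condition on $|Z|=R_1\le|Z'|=R_2$. The case $R_2=0$ is immediate.

**The density of the chord point.** This step is valid for all $D\ge2$. Suppose $R_1>0$. The angle $\beta$ between $Z$ and $Z'$ has density proportional to $\sin^{D-2}\beta$. Let $h\in(0,R_1)$ be the distance from the origin to the line through them, and put $c_i=\sqrt{R_i^2-h^2}$.

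Measure position along the line from its closest point to the origin. The chord is then either $[-c_1,c_2]$ or $[c_1,c_2]$, of length $l_\pm=c_2\pm c_1$. In the two cases,
$$\beta=\arccos\frac h{R_2}\pm\arccos\frac h{R_1},\qquad\Big|\frac{d\beta}{dh}\Big|=\frac{l_\pm}{c_1c_2},\qquad\sin\beta=\frac{h\,l_\pm}{R_1R_2}.$$
The position $y$ of $Y$ has conditional density $1/l_\pm$. So $(h,\pm,y)$ has density proportional to $h^{D-2}k_\pm(h)$, where
$$k_\pm(h)=\frac{(c_2\pm c_1)^{D-2}}{c_1c_2}.$$

Change variables from $y$ to $r=\sqrt{h^2+y^2}$ and divide by $r^{D-1}$. Up to a positive constant, $Y$ has Lebesgue density
$$q(r)=\begin{cases}\displaystyle2\int_0^1k_+(rv)\frac{v^{D-2}}{\sqrt{1-v^2}}\,dv,&r<R_1,\\[3mm]\displaystyle r^{2-D}\int_0^{R_1}\frac{(k_++k_-)(h)\,h^{D-2}}{\sqrt{r^2-h^2}}\,dh,&R_1<r<R_2,\end{cases}\tag{4}$$
and $q=0$ for $r>R_2$. If $R_1=0$, then $q$ is proportional to $r^{1-D}$ on $0<r<R_2$.

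**Subharmonicity off the spheres.** We have $\Delta r^p=p(p+D-2)r^{p-2}$, which is nonnegative for $p\ge0$ and for $p\le2-D$. On the annulus, expanding $(r^2-h^2)^{-1/2}$ writes $q$ as a convergent nonnegative combination of the powers $r^{1-D-2j}$, $j\ge0$. So $\Delta q\ge0$ there.

In the inner ball, $k_+$ equals
$$\frac1{c_1c_2}\quad(D=2),\qquad\frac1{c_1}+\frac1{c_2}\quad(D=3),\qquad2+2\cosh\ln\frac{c_2}{c_1}\quad(D=4).$$
Each is a power series in $h^2$ with nonnegative coefficients. For $D=4$ this follows from
$$\ln\frac{c_2}{c_1}=\ln\frac{R_2}{R_1}+\sum_{j\ge1}\big(R_1^{-2j}-R_2^{-2j}\big)\frac{h^{2j}}{2j}.$$
By (4), $q$ is such a series in $r^2$. Hence it is smooth and subharmonic in the inner ball too.

**Integration by parts.** Let $\Sigma$ be the union of the two spheres. Take smooth cutoffs $\chi_\eta\in[0,1]$ that vanish within distance $\eta$ of $\Sigma$, equal one beyond distance $2\eta$, and have $j$-th derivatives $O(\eta^{-j})$. Then
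$$\int\Delta(\chi_\eta\psi)\,q=\int\chi_\eta\psi\,\Delta q\ge0.$$
Both $\psi$ and $\nabla\psi$ vanish on $\Sigma$. So $\Delta(\chi_\eta\psi)$ is bounded on the support of $q$, uniformly in $\eta$, and tends to $\Delta\psi$ almost everywhere. Dominated convergence completes the proof. ∎

### A.4 Proof of Theorem 1 (Noise Absorption)

**Part 1.** By uniqueness, $L_t$ is orthogonally invariant, so it is determined by its values on radial polynomials. Fix $m\ge1$ and let $\mathcal R_m=\{p(|x|^2):\deg p\le m\}$. Let $K$ be the closed convex set of functionals $L$ on $\mathcal R_m$ with $L(1)=1$ and $L(\psi)\ge0$ for all $\psi\ge0$. Equation (1) reads $\dot L=X(L)$, for a polynomial vector field $X$ on the affine space $\{L(1)=1\}$.

Nagumo's theorem (1942) says that a closed convex set is forward invariant under a locally Lipschitz field if the field lies in its tangent cone at each point. So we must show that $X(L)(\psi)\ge0$ whenever the map $L'\mapsto L'(\psi)$ attains its minimum over $K$ at $L$. Subtracting a constant, assume $L(\psi)=0$. Since $K$ contains all point evaluations, $\psi\ge0$.

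The functions $p(s)/(1+s)^m$ form a subspace of $C([0,\infty])$ containing the constants. By Hahn–Banach and the Riesz theorem, $L$ is represented on this subspace by a positive measure. Separating its mass at infinity gives
$$L\big(p(|x|^2)\big)=\mathbb E\,p(|Z|^2)+b\,p_m\qquad(\deg p\le m),$$
where $Z$ is spherical, $b\ge0$, and $p_m$ is the coefficient of $s^m$. For our $\psi$ both terms are nonnegative, so $\psi(Z)=0$ almost surely.

Since $\Delta\psi\in\mathcal R_{m-1}$, the number $b$ does not enter $X(L)$. Thus, with $Y$ the chord point of two copies of $Z$,
$$X(L)(\psi)=\mathbb E\,\Delta\psi(Z)+\alpha\,\mathbb E\,\Delta\psi(Y).$$
The first term is nonnegative because $Z$ minimizes $\psi$. The second is nonnegative by Lemma 2. Hence $L_t\in K$ for all $t\ge0$.

As $m$ was arbitrary, $L_t(p(|x|^2))\ge0$ for every polynomial $p$ that is nonnegative on $[0,\infty)$. By the Stieltjes moment theorem, $L_t$ is integration against a spherical probability measure $F'$. Take $t=\sigma^2/2$. By Lemma 1, the two laws in the theorem have the same moments. Jensen's inequality gives $\mathbb Ee^{a|\theta|}\le\mathbb E_Fe^{a|Z|}$. So the convolution has an exponential moment, and its moments determine it.

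**Part 2.** For $R_1=R_2=1$ we have $k_+(h)=2^{D-2}(1-h^2)^{(D-4)/2}$. By (4), $\Delta q(0)<0$. Choose a smooth cutoff $\chi\ge0$, equal to one near the origin and supported where $|x|<1$ and $\Delta q<0$. For $\psi_k=(1-|x|^2)^{2k}$,
$$\int q\,\Delta\psi_k=\int\chi\psi_k\,\Delta q+\int q\,\Delta\big((1-\chi)\psi_k\big).$$
As $k\to\infty$, the first term is negative and of order $k^{-D/2}$, while the second is exponentially small. Fix $k\ge2$ making the sum negative. Since $\psi_k$ and $\Delta\psi_k$ vanish on the unit sphere, $L_0(\psi_k)=0$ and $\dot L_0(\psi_k)<0$. So $L_t$ is not positive for small $t>0$, and Lemma 1 excludes every $F'$. ∎

### A.5 Proof of Theorem 2 (Critical Dimension Four)

Existence for $D\le4$ is Theorem 1 with $F=\delta_0$.

Duy and Shirai (2015, Theorem 1 and Proposition 4) show that the moments (3) belong to a unique probability law, with density
$$f(y)\propto\frac{e^{-y^2/2}}{|\mathbb Ee^{iyT}|^2}.$$
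Here $T$ has density proportional to $t^{\alpha-1}e^{-t^2/2}$ on $(0,\infty)$. Every unit projection of a realizing base measure has this law. By the Cramér–Wold theorem, that measure is unique and spherical.

It remains to exclude $D=5$ with $\alpha\ge1$. Suppose a base measure exists.

**A necessary inequality.** A coordinate of the uniform law on the sphere of radius $R$ in $\mathbb R^5$ has density $\frac3{4R}(1-y^2/R^2)_+$. As a mixture of these, $f$ is nonincreasing and convex in $s=y^2/2$. Let $\kappa_j$ be the cumulants of $T$, and put $\zeta=1-2\kappa_2$. Then
$$f(y)/f(0)=1-\zeta s+\Big(\frac{\zeta^2}2-\frac{\kappa_4}3\Big)s^2+O(s^3).$$
Therefore $\zeta\ge0$ and $3\zeta^2\ge2\kappa_4$.

Write $\mu=\mathbb ET$. The next three moments of $T$ are $\alpha$, $(\alpha+1)\mu$ and $\alpha(\alpha+2)$. Set
$$x=2\alpha-1\ge1,\qquad b(x)=2\mu^2=\frac{4\,\Gamma(\frac{x+3}4)^2}{\Gamma(\frac{x+1}4)^2}.$$
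Substitution gives $\zeta=b(x)-x$ and $2\kappa_4=1-2x\zeta-3\zeta^2$. So $\zeta\ge0$ and $6\zeta^2+2x\zeta\ge1$, which means
$$b(x)\ge\bar b(x):=\frac{5x+\sqrt{x^2+6}}6.\tag{5}$$

**The inequality fails.** The ratio $b/\bar b$ tends to one at infinity. To contradict (5), it suffices to show that the ratio increases strictly under $x\mapsto x+4$ for all $x\ge1$. Since $b(x+4)=b(x)(x+3)^2/(x+1)^2$, we need
$$(x+3)^2\,\bar b(x)>(x+1)^2\,\bar b(x+4).$$
With $u=x+2\ge3$, this says $A_+>A_-+20$, where
$$A_\pm=(u\pm1)^2\sqrt{u^2\mp4u+10},\qquad A_\pm^2=u^6\pm20u^3+45u^2\pm36u+10.$$
After squaring, it is equivalent to $u^3+\frac95u-10>A_-$. The left side is positive, and
$$\Big(u^3+\tfrac95u-10\Big)^2-A_-^2=\tfrac{18}{25}\big(5u^4-58u^2+125\big).$$
The last polynomial equals $8$ at $u=3$ and increases thereafter. ∎

### A.6 Proof of Theorem 3 (Sharp Threshold)

Let $\tau_u=u^2+(1-u)^2\in[\frac12,1]$ and $J_D=\int_0^1\tau_u^{-D/2}du$. Laplace's method gives $J_D\sim2^{D/2}\sqrt{\pi/(2D)}$, so $2a_DJ_D\to1$. The part of this integral outside any fixed neighborhood of $1/2$ is an exponentially small fraction of it.

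**Part 1: Necessity.** Consider realizable pairs with $D\to\infty$. Proposition 1 gives $\alpha=O(1/D)$, so $\mathbb E|Z|^2=(1+\alpha)D=D+O(1)$. Define
$$M(\lambda)=\mathbb Ee^{-\lambda|Z|^2/2},\qquad\Lambda(\lambda)=(1+\lambda)^{D/2}M(\lambda),\qquad\lambda_u=\frac{\lambda(1-u)^2}{1+\lambda u^2}.$$
Apply (F1) to $e^{-\lambda|x|^2/2}$ and integrate out the Gaussian:
$$1=\mathbb E\Big[\Big(\frac{1+\lambda}{1+\lambda B^2}\Big)^{D/2}M(\lambda_B)\Big]=\mathbb E\Big[\Big(\frac{1+\lambda}{1+\lambda\tau_B}\Big)^{D/2}\Lambda(\lambda_B)\Big].\tag{6}$$
Let $\lambda\to\infty$, and write $\rho_u=(1-u)^2/u^2$. Fatou's lemma yields
$$1\ge\alpha\int_0^1u^{\alpha-1-D}M(\rho_u)\,du=\alpha\int_0^1u^{\alpha-1}\tau_u^{-D/2}\Lambda(\rho_u)\,du.\tag{7}$$

By Jensen's inequality, $M(\rho)\ge ce^{-D/2}$ for $\rho\le1$. Restricting (7) to $[\frac12,\frac12+\frac1D]$ gives the preliminary bound $\alpha\le CD(e/4)^{D/2}$.

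Next let $\eta=D^{-2}$ and $0\le\lambda\le6/5$. We have $\mathbb P(B>\eta)\le2\alpha\ln D$. Both $M$ and $u\mapsto\lambda_u$ are nonincreasing. Restricting (6) to $B\le\eta$ therefore shows that $\Lambda(\lambda)\le2$ for large $D$.

The event $B>\eta$ then contributes at most $4\alpha(\ln D)(11/8)^{D/2}$ to (6). This is $o(1)$, because $11e/32<1$. Hence, uniformly in $\lambda\le6/5$,
$$1-o(1)\le(1+\lambda)^{D/2}M(\lambda_\eta)=(1+o(1))\Lambda(\lambda_\eta),$$
where we used $\lambda-\lambda_\eta=O(D^{-2})$. Thus $\Lambda\ge1-o(1)$ on $[0,11/10]$. Inserting this into (7) near $u=1/2$ gives $1\ge(2-o(1))\alpha J_D$, as required.

**Part 2: Sufficiency.** Let $\alpha\le(1-\varepsilon)a_D$ with $D$ large. We view radial functions as functions of $s=|x|^2/2$. Under $\gamma_D$ this variable is $S\sim\mathrm{Gamma}(D/2)$, whose distribution function we call $G$. Set
$$\omega(s)=1+\frac1D+\frac s{D^2},\qquad\mathcal K=\{g:0\le g\le\omega,\ \mathbb Eg(S)=1\}.$$
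We will find a base measure $g\gamma_D$ with $g\in\mathcal K$.

*Bounds on the chord density.* For $g\in\mathcal K$, let $Q\gamma_D$ be the law of the chord point of two draws from $g\gamma_D$. Put $\nu_u=1/\tau_u-1$, so that $2\min(u,1-u)\le\nu_u\le1$. Gaussian conditioning gives
$$Q(s)=\int_0^1k_u(s)\,\mathbb E[g(S_1)g(S_2)]\,du,\qquad k_u(s)=\tau_u^{-D/2}e^{-\nu_us},$$
where, with $\xi\sim\gamma_D$,
$$S_1=\frac12\Big|\frac{ux}{\tau_u}+\frac{(1-u)\xi}{\sqrt{\tau_u}}\Big|^2,\qquad S_2=\frac12\Big|\frac{(1-u)x}{\tau_u}-\frac{u\xi}{\sqrt{\tau_u}}\Big|^2.$$
Here $S_1+S_2\le2s+|\xi|^2$ and $\min(S_1,S_2)\le2\nu_u^2s+|\xi|^2$. Consequently,
$$\mathbb E[\omega(S_1)\omega(S_2)]\le1+C\big(D^{-1}+D^{-2}s+D^{-4}\nu_u^2s^2\big).$$
For $s\ge D$ we have $k_u(s)\le e^{-\nu_us/2}$ and $\int_0^1e^{-\nu_us/2}du\le2/s$. It follows that
$$Q(s)\le\Big(1+\frac CD\Big)\int_0^1k_u(s)\,du\quad(s\le D),\qquad Q(s)\le C\quad(s\ge D).$$
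Chernoff's bound gives $k_u(s)G(s)\le1$. Also $\int_0^Dk_u\,ds\le\tau_u^{-D/2}\min(D,1/\nu_u)$, and $\nu_{1/2}=1$. So, uniformly over $\mathcal K$,
$$QG\le C,\qquad\sup Q\le(1+o(1))J_D,\qquad\int_0^\infty Q(1-G)\le(1+o(1))J_D.\tag{8}$$

*The fixed point.* Define
$$\mathcal Tg(s)=1+\alpha-\alpha Q(s)+\alpha\int_0^sQG-\alpha\int_s^\infty Q(1-G).$$
Fubini's theorem and $\mathbb EQ(S)=1$ give $\mathbb E\,\mathcal Tg(S)=1$. By (8),
$$0\le1-(2+o(1))\alpha J_D\le\mathcal Tg(s)\le1+\alpha+C\alpha s\le\omega(s).$$
So $\mathcal T$ maps $\mathcal K$ into itself.

The set $\mathcal K$ is nonempty and convex. It is compact and metrizable in the weak topology of $L^2(\gamma_D)$. If $g_j\to g$ weakly, the chord laws converge weakly. Their densities $Q_j$ are uniformly bounded, so they converge weak-star in $L^\infty$. The integral terms of $\mathcal Tg_j$ then converge pointwise and are dominated by a multiple of $1+s$. Hence $\mathcal T$ is weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point $g$.

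*Verification.* At the fixed point, $H=g+\alpha Q$ is Lipschitz in $s$ with $H'=\alpha Q$. If $\varphi$ is the density of $\gamma_D$, then
$$\nabla(H\varphi)=x(H'-H)\varphi=-x\,g\varphi.$$
Integrating the first coordinate against $x_1^{k-1}$ gives, for $Z\sim g\gamma_D$ and $k\ge2$,
$$\mathbb EZ_1^k=(k-1)\big(\mathbb EZ_1^{k-2}+\alpha\,\mathbb EY_1^{k-2}\big).$$
This is (3). Since $g\gamma_D$ is spherical, it realizes $\gamma_D$. ∎

### A.7 Proof of Theorem 4 (Approximation Regimes)

For $W\sim\mathrm{Dir}(a,\dots,a)$ with total parameter $\alpha$, the Dirichlet moment formulas give
$$\mathbb E\sum_jW_j^2=\frac{a+1}{\alpha+1},\qquad\operatorname{Var}\sum_jW_j^2=\frac{2(a+1)(\alpha-a)}{(\alpha+1)^2(\alpha+2)(\alpha+3)}.\tag{9}$$
The same formulas with $a=0$ hold for $H=\sum_iw_i^2$.

**Upper bounds.** For all $v>0$ we have $d_{\mathrm{TV}}(\mathcal N(0,vI_D),\gamma_D)\le2\sqrt D\,|v-1|$. This follows from Pinsker's inequality if $v\ge1/2$, and is trivial otherwise.

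Take $F=\mathcal N(0,\sigma^2I_D)$. Given the weights, $\theta\sim\mathcal N(0,\sigma^2HI_D)$. With $\sigma^2=\alpha+1$, (9) gives $\mathbb E|\sigma^2H-1|\le\sqrt{2/\alpha}$, which proves the first bound. With $\sigma=1$, use $0\le1-H\le2(1-w_1)$ and $\mathbb P(1-w_1>1/D)\le\alpha\ln D$ to obtain the second.

**Lower bound: a test set.** Fix any $F$. Apply (F2) with $m=2\max(1,\lfloor\alpha/2\rfloor)$ and $a=\alpha/m$. Let $\theta_1,\theta_2$ be the normalized weighted averages over the two halves of the indices. They are independent, and $\theta$ lies on the segment between them.

Put $r=\sqrt D/6$ and $\eta=e^{-D/12}$, and let
$$\mathcal H=\{x:\mathbb P(|\theta_2-x|\le r)\ge\eta\}.$$
A subset of $\mathcal H$ with mutual distances above $2r$ has at most $1/\eta$ points. So at most $1/\eta$ balls of radius $2r$ cover $\mathcal H$. Let $E$ be the union of the concentric balls of radius $3r$. Each has Gaussian measure at most $(2\pi)^{-D/2}$ times its volume, and hence at most $(e/4)^{D/2}\le\eta^2$. Thus $\gamma_D(E)\le\eta$.

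If $|\theta_1-\theta_2|\le r$ and $\theta\notin E$, then $\theta_1\notin\mathcal H$. By independence, this event has probability at most $\eta$.

For $K>0$ let $A=\{x:\big||x|^2-D\big|\le K\sqrt D\}$. Chebyshev's inequality gives $\gamma_D(A)\ge1-2/K^2$. Testing on $A\setminus E$ yields
$$d_{\mathrm{TV}}(\mathsf M_\alpha(F),\gamma_D)\ge1-\frac2{K^2}-2\eta-p,\qquad p=\mathbb P\big(\theta\in A,\ |\theta_1-\theta_2|>r\big).\tag{10}$$

**The case $\alpha<2$.** Here $m=2$, and we take $K=D^{1/4}$. Given $\theta_1,\theta_2$ at distance more than $r$, the quantity $|\theta|^2$ is a quadratic in $W_1$ with leading coefficient at least $D/36$. So $\theta\in A$ confines $W_1$ to a set of length at most $CD^{-1/8}$. The density of $W_1$ is at most $Ca\min(u,1-u)^{a-1}$, with $a=\alpha/2$. Hence $p\le CD^{-\alpha/16}$, and this also dominates the other error terms in (10).

**The case $\alpha\ge2$.** Here $a\in[1,2)$. Let $\bar X$ be the average of the $X_j$, and put $V=\frac1{m-1}\sum_j|X_j-\bar X|^2$. If $\sum_jb_j=0$, averaging over a uniform permutation $\pi$ gives
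$$\mathbb E_\pi\sum_jb_jX_{\pi(j)}=0,\qquad\mathbb E_\pi\Big|\sum_jb_jX_{\pi(j)}\Big|^2=V\sum_jb_j^2.\tag{11}$$
We split according to whether $V$ exceeds $V_0=\alpha D/K^2$.

First, $\theta_1-\theta_2=\sum_jb_jX_j$, where $b$ is independent of $X$ and sums to zero. Applying (9) to each half gives $\mathbb E\sum_jb_j^2\le12/\alpha$. Exchangeability, (11) and Markov's inequality then give
$$\mathbb P\big(|\theta_1-\theta_2|>r,\ V\le V_0\big)\le432/K^2.$$

Second, condition on $X$ with $V>V_0$. The quadratic $P(W)=|\sum_jW_jX_j|^2-D$ has the same law after any permutation of $W$. By (11), its average over permutations is $V\sum_jW_j^2$ plus a constant. The triangle inequality and (9) therefore give
$$\|P(W)\|_{L^2}\ge V\Big(\operatorname{Var}\sum_jW_j^2\Big)^{1/2}\ge\frac{cD}{K^2\sqrt\alpha}.$$
Since $a\ge1$, the law of $W$ is log-concave. For a polynomial of degree at most two under a log-concave law, Carbery and Wright (2001, Theorem 8) prove that $\mathbb P(|P|\le t)\le C(t/\|P\|_{L^2})^{1/2}$. Taking $t=K\sqrt D$ and combining the two cases,
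$$p\le\frac{432}{K^2}+CK^{3/2}\Big(\frac\alpha D\Big)^{1/4}.$$
With $K=(D/\alpha)^{1/14}$, every error term in (10) is at most $C(\alpha/D)^{1/7}$. ∎
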